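\documentclass[12pt,onecolumn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Load balancing in linear distribution networks with internal model control: a proof by a trace identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of De Persis states that internal model controllers at the edges of a connected linear distribution network equalize the stored quantities, when demand and supply are generated by a skew-symmetric exosystem. A short, self-contained proof is given. Boundedness of the errors and convergence both follow from one trace identity, with no invariance principle, Barbalat's lemma or spectral analysis. The identity also bounds the differences across the edges by a multiple of $t^{-1/2}$ which depends only on the initial error and on the dimension of the closed loop.
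\end{abstract}

\section{Introduction}

In a distribution network, material enters and leaves at the nodes, and controllers at the edges move it so as to keep the storage levels equal. De Persis \cite{DP} designed such controllers for unmeasured, time-varying demand and supply. His main result, \cite[Theorem 1]{DP}, concerns integrator nodes, a connected graph and a skew-symmetric exosystem. It states that every level approaches the cumulative imbalance of the network, up to a common constant. The purpose of this note is to give a simpler proof.

{\it Main contribution.} We write the error system as $\dot\xi=A\xi$, $z=C\xi$, where $z$ collects the differences across the edges and $A+A^T=-2C^TC$. Instead of following one trajectory, we follow the fundamental matrix. In the Frobenius norm,
\[
\frac{d}{dt}\Big(\|e^{At}\|^2+2t\,\|Ce^{At}\|^2\Big)=-4t\,\|Ce^{At}C^T\|^2\le 0,\qquad t\ge0 .
\]
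This is the whole stability analysis: the first term bounds the error, and the second forces $z$ to zero. We recover the theorem for the same controller under the same hypotheses, together with an explicit transient estimate.

One point in the statement needs care. The boundedness asserted in \cite[Theorem 1]{DP} has to be understood as boundedness of the errors, which is what the proof there establishes. The levels themselves grow under a constant net inflow, whatever the controller. We prove boundedness of the errors and say exactly when the levels are bounded. The separate result on nonlinear nodes, \cite[Theorem 2]{DP}, is not treated.

{\it Literature review.} Constant demand and supply were studied in \cite{SW}. For the time-varying case, the proofs we know have two stages. The first shows that a storage function decreases at the rate $|z|^2$, and the second passes from this integral information to the limit of $z$. In \cite{DP} the second stage consists of LaSalle's principle and an analysis of the motion on the invariant set. B\"urger and De Persis \cite{BD1,BD2}, following \cite{PM}, treat incrementally passive nodes with a bounded steady state. They bound the state, then $\dot z$, and apply Barbalat's lemma. That lemma has direct proofs and variants \cite{Tao,FW}, which also need control of the derivative or of the modulus of continuity. For infinite-dimensional passive plants, the recent work \cite{LZW} proceeds through the spectrum of the closed loop.

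The controller, the error variables and the dissipation relation used below are those of \cite{DP}. What changes is that the second stage is no longer needed. The devices that make this possible have precedents elsewhere. Weighting a Lyapunov function by time is standard for optimization flows, see e.g.\ \cite{SBC}. Closest in spirit is the trace argument by which Evron et al.\ \cite{EMWSS} bound the squared residuals of $k$ cyclic projections in dimension $d$ by a multiple of $d/k$. Our identity can be regarded as a continuous-time counterpart of that argument. We have not seen it applied to output regulation.

Section \ref{sec.model} recalls the model. Section \ref{sec.reg} constructs the regulators and proves the theorem, and Section \ref{sec.concl} concludes.

\section{Distribution networks and the balancing problem}\label{sec.model}

Let $G$ be an undirected graph with $n\ge2$ nodes and $m$ edges. Its incidence matrix $B\in\R^{n\times m}$ has, in column $k$, the entries $+1$ and $-1$ at the two ends of edge $k$ and zeros elsewhere. In particular $\one_n^TB=0$, where $\one_n$ is the vector of ones. The network is described by
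\begin{equation}\label{plant}
\dot w=Sw,\qquad \dot x=B\lambda+Pw,\qquad z=B^Tx .
\end{equation}
Here $x\in\R^n$ holds the storage levels, $\lambda\in\R^m$ the flows, and $w\in\R^p$ the state of the exosystem which generates demand and supply. The matrix $P\in\R^{n\times p}$ is arbitrary, so demand and supply need not match. As in \cite{DP}, the function
\[
\gamma(t)=\int_0^t\frac{\one_n^TPw(s)}{n}\,ds
\]
is called the {\em cumulative imbalance}.

\medskip
\noindent{\bf Balancing problem.} Compute each flow $\lambda_k$ by dynamic feedback from $z_k$ alone, in such a way that $z(t)\to0$ from all initial conditions.
\medskip

We write $|v|$ for the Euclidean norm of a vector and $\|X\|$ for the Frobenius norm of a matrix. Thus $\|X\|^2=\tr(X^TX)=\tr(XX^T)$ and $|Xv|\le\|X\|\,|v|$.

\section{Analysis of the regulators at the edges}\label{sec.reg}

The hypotheses are those of \cite[Theorem 1]{DP}, except that $S$ need not be block diagonal.

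\begin{assumption}\label{ass}
$G$ is connected and $S+S^T=0$.
\end{assumption}

By connectivity, $B^Tv=0$ exactly when $v$ is a multiple of $\one_n$, so $B$ has rank $n-1$. Number the edges so that the first $n-1$ columns of $B$ are linearly independent, and put $Y=\one_n\one_n^T/n-I_n$. The following observation defines the gains of the controller.

\begin{lemma}\label{lem}
Under Assumption \ref{ass}, there is a unique $M\in\R^{m\times p}$ with $BM=YP$ whose last $m-n+1$ rows vanish.
\end{lemma}

\begin{proof}
The first $n-1$ columns of $B$ are a basis of $\one_n^\perp$, and the columns of $YP$ lie in $\one_n^\perp$.
\end{proof}

Let $H_k$ be the $k$th row of $M$. The regulators of \cite{DP} are
\[
\dot\eta_k=S\eta_k-H_k^Tz_k,\qquad \lambda_k=H_k\eta_k-z_k,\qquad k=1,\ldots,n-1,
\]
with $\eta_k\in\R^p$, and $\lambda_k=-z_k$ on the other edges. Let $\overline S=I_{n-1}\otimes S$, and let $\overline H$ be the block diagonal matrix with blocks $H_1,\ldots,H_{n-1}$, completed by $m-n+1$ zero rows. Stacking the $\eta_k$ gives
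\begin{equation}\label{ctrl}
\dot\eta=\overline S\eta-\overline H^Tz,\qquad \lambda=\overline H\eta-z .
\end{equation}
By construction, $\overline H(\one_{n-1}\otimes w)=Mw$.

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold and let $N=n+(n-1)p$. For any solution of \eqref{plant}, \eqref{ctrl}, set $c=\one_n^Tx(0)/n$ and
\[
\tilde x=x-\one_n(c+\gamma),\qquad \tilde\eta=\eta-\one_{n-1}\otimes w,\qquad
\xi=\begin{pmatrix}\tilde x\\ \tilde\eta\end{pmatrix}\in\R^N .
\]
Then
\begin{equation}\label{est}
|\xi(t)|^2+2t\,|z(t)|^2\le N\,|\xi(0)|^2\qquad\text{for all }t\ge0 .
\end{equation}
Moreover, $\tilde x,\tilde\eta,w,\eta$ are bounded on $[0,\infty)$, and
\[
\lim_{t\to\infty}\left[x(t)-\one_n\Big(c+\int_0^t\frac{\one_n^TPw(s)}{n}\,ds\Big)\right]=0 .
\]
The vector $x$ itself is bounded if and only if $\gamma$ is.
\end{theorem}

\begin{proof}
We have $z=B^T\tilde x$ and $\dot{\tilde x}=B\lambda-YPw=B(\lambda-Mw)=B(\overline H\tilde\eta-z)$, while $\dot{\tilde\eta}=\overline S\tilde\eta-\overline H^Tz$. That is, $\dot\xi=A\xi$ and $z=C\xi$, where
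\[
A=\begin{pmatrix}-BB^T& B\overline H\\ -\overline H^TB^T&\overline S\end{pmatrix},\qquad
C=\begin{pmatrix}B^T&0\end{pmatrix}.
\]
Since $\overline S$ is skew symmetric, $A+A^T=-2C^TC$. The matrix $E=e^{At}$ satisfies $\dot E=AE=EA$. Using the first expression in the first line and the second in the second,
\begin{align*}
\frac{d}{dt}\|E\|^2&=\tr\big(E^T(A+A^T)E\big)=-2\|CE\|^2,\\
\frac{d}{dt}\|CE\|^2&=\tr\big(CE(A+A^T)E^TC^T\big)=-2\|CEC^T\|^2 .
\end{align*}
Hence, for $t\ge0$,
\begin{equation}\label{id}
\frac{d}{dt}\Big(\|E\|^2+2t\,\|CE\|^2\Big)=-4t\,\|CEC^T\|^2\le0 .
\end{equation}
The quantity in parentheses therefore never exceeds its initial value $\|I_N\|^2=N$. As $\xi=E\xi(0)$ and $z=CE\xi(0)$, this proves \eqref{est}.

By \eqref{est}, $\xi$ is bounded and $z\to0$. Summing along paths of $G$ gives $\tilde x_i-\tilde x_j\to0$ for all $i,j$. The sum $\one_n^T\tilde x$ is zero initially, and it is constant because $\one_n^TB=0$. Thus $\tilde x\to0$. Finally, $|w|$ is constant by skew symmetry, so the claims on $\eta$ and $x$ follow from the definitions of $\tilde\eta$ and $\tilde x$.
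\end{proof}

The remarks and the example below are not needed for the proof.

\begin{remark}{\bf (Role of the fundamental matrix)}
Along one trajectory, $\frac{d}{dt}|z|^2=2\xi^TC^TCA\xi$ has in general no definite sign. This is why the earlier proofs need a second stage. The quantity $\|CE\|^2$ is the sum of $|z|^2$ over the trajectories of $\dot\xi=A\xi$ starting from an orthonormal basis. In the derivative of this sum the skew-symmetric part of $A$ cancels. That part contains both $\overline S$ and $\overline H$, so the constant in \eqref{est} is independent of the frequencies and of the gains.
\end{remark}

\begin{remark}{\bf (Other routings)}
One may place an internal model on every edge, as in \cite{BD1,BD2}, and take for $H_1,\ldots,H_m$ the rows of any solution of $BM=YP$. The theorem and its proof then hold with $\overline S=I_m\otimes S$, $\tilde\eta=\eta-\one_m\otimes w$ and $N=n+mp$.
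\end{remark}

\begin{example}
Take two nodes joined by one edge, with a constant inflow at the first:
\[
B=\begin{pmatrix}1\\-1\end{pmatrix},\qquad P=\begin{pmatrix}2\varepsilon\\0\end{pmatrix},\qquad S=0,\qquad w\equiv1,\qquad 0<\varepsilon<\frac1{\sqrt2}.
\]
Then $M=-\varepsilon$. Start from $x(0)=0$, $\eta(0)=0$, so that $|\xi(0)|=1$. Whatever the flow, $x_1+x_2=2\varepsilon t$. Boundedness of $x$ thus cannot be asserted without the condition on $\gamma$.

In closed loop, $\ddot z+2\dot z+2\varepsilon^2z=0$ with $z(0)=0$ and $\dot z(0)=2\varepsilon$. Hence
\[
z(t)=\frac{\varepsilon}{\sigma}\Big(e^{-(1-\sigma)t}-e^{-(1+\sigma)t}\Big),\qquad \sigma=\sqrt{1-2\varepsilon^2},
\]
and $|z|$ rises before it decays. The decay is exponential for each fixed $\varepsilon$. However, $(1-\sigma)/\varepsilon^2=2/(1+\sigma)$, so the value of $t\,z(t)^2$ at $t=\varepsilon^{-2}$ tends to $e^{-2}$ as $\varepsilon\to0$. The order $t^{-1/2}$ which \eqref{est} gives for $|z(t)|/|\xi(0)|$ therefore cannot be improved uniformly in $P$.
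\end{example}

\section{Conclusions}\label{sec.concl}

For a connected network of integrators driven by a skew-symmetric exosystem, the load balancing theorem of \cite{DP} reduces to a change of variables and the identity \eqref{id}, which also yields the transient estimate \eqref{est}. The argument uses linearity and time invariance, through $AE=EA$, and finite dimension, through $\|I_N\|^2=N$. It leaves open whether a similar estimate holds for the nonlinear networks of \cite{DP,BD2}.

\end{document}
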